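# Characterizing the Group Influence of Graph Elements at Every Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence functions for graph convolutional networks score one edge or node at a time, and the effect of a group is usually taken to be the sum of these scores. We bound the error of this rule and of all its inclusion–exclusion refinements. Consider simple graph convolution (SGC) with $k$ hops on any $n$-node graph, trained by $\ell_2$-regularized logistic regression. Predict the retrained parameters from the interactions of fewer than $r$ elements. We prove that, for every set of removed edges and nodes simultaneously, the error is at most a sum of fixed nonnegative weights over the $r$-subsets of that set. The total weight is at most $(C\Lambda)^r$, where $\Lambda=\min\{k,\sqrt{k\log n}\}$. The constant $C$ depends only on the regularization, the feature norms and, under symmetric normalization, the degrees of the labeled nodes. Random groups drawn at rate $p$ are therefore predicted with expected error at most $(Cp\Lambda)^r$. For fixed $r$, large $k\le n$ and $p\le1/\Lambda$, a node-removal example shows that no predictor of degree below $r$ does better, up to a constant factor. The upper bound extends, with architecture-dependent constants, to mean-aggregation networks with analytic activations, both after finitely many gradient steps and near nondegenerate local minima.

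## 1 Introduction

Graphs used for learning are often edited after a model has been trained on them. Users withdraw their data, curators delete noisy links, and attackers cut useful ones. For Graph Convolutional Networks (GCNs; Kipf and Welling, 2017), Chen et al. (2022) showed how to estimate the effect of one such removal with an influence function. Their applications, graph rectification and attacks, remove many elements at once. For this they assume that influences add, and they observe that the estimate drifts as the group grows. Heo et al. (2025) report a similar loss of accuracy for nonlinear networks.

This leads to the following question:

> *How accurately do the influences of single elements, or of small groups, determine the model obtained by retraining without an arbitrary group of edges and nodes?*

For independent samples, the training objective is linear in the sample weights, and Taylor expansion gives an answer (Giordano et al., 2019). On a graph, removed elements interact before training begins. Two edges may share a normalizing degree, lie on a common path, or together form a cut. One removal can also change a representation by a constant amount, so it cannot be treated as infinitesimal. Counting the possible interactions gives little, because a receptive field may contain the whole graph.

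We show that the interactions nevertheless have small total size, governed by

$$\Lambda=\min\{k,\sqrt{k\log n}\},$$

where $k$ is the number of hops and $n$ is the number of nodes. We make three contributions.

- For SGC with regularized logistic loss, we prove an error bound at every order $r$ that holds for all removed sets at once. Its total weight is at most $(C\Lambda)^r$ (Theorem 4.1). For fixed $r$ and large $k\le n$, the dependence on $k$ and $n$ is optimal when nodes may be removed (Theorem 4.2).
- We extend the upper bound to nonconvex training of mean-aggregation networks with analytic activations, with constants that depend on the architecture and the training procedure but not on the graph (Theorem 4.4).
- For SGC, we derive guarantees for the additive estimator of Chen et al. and for influence-guided selection from a random pool. We also show that, at every independent removal rate, the retrained validation loss is close in mean square to a polynomial whose degree is bounded independently of $n$ (Section 5).

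## 2 Preliminaries

All normed spaces are finite-dimensional. Features and parameters carry the Euclidean norm, and linear and multilinear maps carry the operator norm. Logarithms are natural.

**Graph Elements.** Let $G=(V,E)$ be a simple undirected graph with $n\ge3$ nodes and features $x_v$, the rows of $\mathbf X$. Fix $k\ge1$, so that $\Lambda\ge1$. The set of elements is $\Omega=V\cup E$.

For $F\subseteq\Omega$, the graph $G_F$ has node set $V$ and keeps an edge $e=\{i,j\}$ exactly when $\{e,i,j\}\cap F=\emptyset$. A removed node thus becomes isolated. Let $\tilde{\mathbf A}_F$ be the adjacency matrix of $G_F$ plus the identity, and let $\tilde{\mathbf D}_F=\operatorname{diag}(d_v(F))$ contain its row sums. Write $d_v=d_v(\emptyset)$ and $\mathbf P_F=\tilde{\mathbf D}_F^{-1}\tilde{\mathbf A}_F$.

**Simple Graph Convolution.** The SGC representations $z_v(F)$ (Wu et al., 2019) are the rows of

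$$(\tilde{\mathbf D}_F^{-1/2}\tilde{\mathbf A}_F\tilde{\mathbf D}_F^{-1/2})^k\mathbf X\quad\text{(symmetric normalization)}\qquad\text{or}\qquad \mathbf P_F^k\mathbf X\quad\text{(mean normalization)}.$$

The loss is $\ell(\theta;z,y)=\log\sum_c e^{\langle\theta_c,z\rangle}-\langle\theta_y,z\rangle$. With $N=|V_{\rm train}|$ and $\lambda>0$, define

$$\mathcal R_F(\theta)=\frac1N\sum_{v\in V_{\rm train}\setminus F}\ell(\theta;z_v(F),y_v),\qquad \mathcal L_F(\theta)=\mathcal R_F(\theta)+\frac\lambda2\|\theta\|^2 .$$

Let $\hat\theta(F)$ minimize $\mathcal L_F$. The validation loss $f(F)$ is the average of $\ell(\hat\theta(F);z_v(F),y_v)$ over a fixed set of validation nodes.

For mean normalization put $\beta=\max_u\|x_u\|$. For symmetric normalization, multiply this by the largest $\sqrt{d_v}$ among the labeled (training and validation) nodes. In both cases $\|z_v(F)\|\le\beta$ for every labeled $v$ and every $F$. We assume $\beta>0$ and set

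$$\kappa=1+\beta^2/\lambda .$$

A regularized bias can be included by appending a constant coordinate to $z_v$ and enlarging $\beta$ accordingly.

**Additional Notations.** Let $\Phi$ be a function on subsets of $\Omega$. For $S$ and $F$ disjoint from a base set $B$, define

$$\partial_S\Phi(B)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\Phi(B\cup S'),\qquad \mathrm{Err}_r\Phi(B;F)=\Phi(B\cup F)-\sum_{S\subseteq F,\ |S|<r}\partial_S\Phi(B).$$

We omit $B$ when it is empty. The actual influence of an element $\omega$ is $\mathcal I^*(-\omega)=\partial_{\{\omega\}}\hat\theta$. The actual influence of a group is $\mathcal I^*(-F)=\mathrm{Err}_1\hat\theta(F)$, and $\mathrm{Err}_2\hat\theta(F)$ is its deviation from additivity. By Möbius inversion, $\mathrm{Err}_r\Phi(B;F)$ vanishes for $|F|<r$ and equals $\partial_F\Phi(B)$ for $|F|=r$.

A *predictor of degree $j$* is a polynomial of degree $j$ in the indicators $\iota_\omega(F)=\mathbf 1[\omega\in F]$.

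## 3 Modeling the Influence of Groups in Graphs

We first introduce a seminorm that records the errors of all orders (Section 3.1). We then bound it for node representations (Section 3.2) and for trained parameters (Section 3.3). Full proofs are in Appendix A.

### 3.1 Measuring Interactions

Fix a nonempty family $\mathcal F$ of subsets of $\Omega$ that is closed under taking subsets. Set functions are defined on $\mathcal F$, and we always require $B\cup F\in\mathcal F$. Except in Theorem 4.4(b), $\mathcal F$ contains all subsets.

For $r\ge1$, let $W_r^B(\Phi)$ be the least value of $\sum_Tw_T$ over nonnegative weights on $r$-sets satisfying

$$\|\mathrm{Err}_r\Phi(B;F)\|\le\sum_{T\subseteq F,\ |T|=r}w_T\qquad\text{for every }F. \tag{1}$$

This has the form of the classical Bonferroni inequalities. Each $W_r^B$ is a seminorm that vanishes on constants and depends only on the values of $\Phi$ at supersets of $B$. Taking $F=T$ in (1) gives

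$$\sum_{|T|=r}\|\partial_T\Phi(B)\|\le W_r^B(\Phi). \tag{2}$$

For a parameter $\rho>0$, define

$$[\Phi]_B=\sum_{r\ge1}\rho^rW_r^B(\Phi),\qquad [\Phi]=\max_B[\Phi]_B,\qquad \|\Phi\|_\infty=\max_F\|\Phi(F)\|.$$

If $[\Phi]\le1$, then $W_r^B(\Phi)\le\rho^{-r}$ for all $r$ and $B$. Our goal is to show this for the retrained parameters with $\rho$ of order $1/\Lambda$. Taking the maximum over bases makes the seminorm stable under the operations of a neural network.

**Lemma 3.1 (Products).** *Let $\Phi=(\Phi_u)_u$ be a finite family of set functions, normed by $\sum_u\|\Phi_u\|$. Let $\Psi_u$ be operator-valued set functions with $\|\Psi_u\|_\infty\le m_0$ and $[\Psi_u]\le m_1$ for all $u$. Then*

$$\Big[\sum_u\Psi_u\Phi_u\Big]_B\le(m_0+m_1)[\Phi]_B+m_1\|\Phi(B)\|.$$

**Lemma 3.2 (Composition).** *Let $\psi$ be smooth near a convex set $K$, with $\|D^m\psi\|\le Mb^mm!$ on $K$ for all $m\ge1$. If $\Phi$ takes values in $K$ and $b[\Phi]\le1/2$, then $[\psi\circ\Phi]\le2Mb[\Phi]$.*

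Lemma 3.2 does not require the range of $\Phi$ to be small. It therefore applies even when a single removal has a large effect.

### 3.2 Influence on Node Representations

**Proposition 3.3.** *Suppose $\rho\Lambda\le1/32$. For every node $v$, the row $F\mapsto\mathbf P_F^k(v,\cdot)$, measured in the $\ell_1$ norm, satisfies*

$$[\mathbf P^k(v,\cdot)]\le32\rho\Lambda .$$

*Under either normalization, every labeled node satisfies $[z_v]\le68\rho\Lambda\beta$.*

*Proof sketch.* Removing edges changes a random walk by re-injecting, at their endpoints, the flux that they used to carry. An entropy estimate bounds the total flux over all edges and all $k$ steps by $4\Lambda$. The re-injected mass again performs a random walk. The largest seminorm $Q$ of such a walk therefore satisfies $Q\le16\rho\Lambda(1+Q)$, which bounds all orders at once. ∎

### 3.3 Influence on Model Parameters

Let $K$ be a convex set of parameters and let $\Gamma\ge1$. We call smooth risks $\mathcal R_F$ *$\Gamma$-regular on $K$* if the following holds for every $\rho>0$ and every $K$-valued set function $\Theta$. Whenever $\tau:=[\Theta]+\rho\Lambda\le1/\Gamma$, both

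$$F\mapsto\nabla\mathcal R_F(\Theta(F))\qquad\text{and}\qquad F\mapsto\nabla^2\mathcal R_F(\Theta(F))$$

have seminorm at most $\Gamma\tau$. This property can be checked by following the forward pass. The next statement transfers it to the result of training.

**Proposition 3.4.** *Suppose the risks are $\Gamma$-regular on $K$. Suppose also that each $\mathcal L_F$, $F\in\mathcal F$, satisfies $\nabla^2\mathcal L_F\succeq\mu\mathbf I$ on $K$, where $\mu>0$, and has a stationary point $\hat\theta(F)\in K$. Put $C=8\Gamma^2(1+1/\mu)^2$. Then at $\rho=1/(C\Lambda)$,*

$$[\hat\theta]+\rho\Lambda\le1/\Gamma .$$

## 4 Theoretical Error Bounds

**Theorem 4.1.** *There is an absolute constant $C_0$ with the following property. Consider any SGC instance of Section 2, put $C=C_0\kappa^8$, and let $\Phi$ be either $\beta\hat\theta$ or $f$. For every $r\ge1$ there are weights $w_T\ge0$ on the $r$-subsets of $\Omega$ such that*

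$$\sum_{|T|=r}w_T\le(C\Lambda)^r$$

*and, for every set $F$ of edges and nodes,*

$$\Big\|\Phi(F)-\sum_{S\subseteq F,\ |S|<r}\partial_S\Phi\Big\|\le\sum_{T\subseteq F,\ |T|=r}w_T .$$

*More generally, $W_r^B(\Phi)\le(C\Lambda)^r$ for every base $B$.*

*Proof sketch.* The logistic loss satisfies the derivative bounds of Lemma 3.2 with dimension-free constants. Together with Proposition 3.3, this gives regularity with $\Gamma=O(\kappa^3)$. Proposition 3.4 then applies. ∎

If elements are removed independently with probabilities at most $p$, the expected error in Theorem 4.1 is at most $(Cp\Lambda)^r$. The next theorem shows that other coefficients cannot improve this rate, even if they are fitted to the instance and to $p$.

**Theorem 4.2.** *There is an absolute constant $k_0$ such that the following holds for all $n\ge k\ge k_0$ and for either normalization. There is an SGC instance on $n$ nodes, with one labeled node, $\lambda=1$ and $\beta\le\sqrt2$, and a set $U$ of nodes with this property. Let $F$ contain each member of $U$ independently with probability $p\le1/\Lambda$. Then for $1\le r\le\Lambda/200$, every predictor $g$ of degree less than $r$ satisfies*

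$$\mathbb E\|\hat\theta(F)-g(F)\|\ge\frac1{34}\Big(\frac{p\Lambda}{200r}\Big)^r .$$

*The same statement holds for a set $U$ of edges, with $\sqrt k$ in place of $\Lambda$ throughout.*

**Remark 4.3.** We draw four observations from these bounds.

**(1)** The worst-case additivity error is of order $(p\Lambda)^2$, while the worst-case influence is of order $p\Lambda$. At $p=1/\Lambda$, every additive predictor can have constant error.

**(2)** By (2), the interactions of order $r$ have total size at most $(Ck)^r$. Under mean normalization this does not depend on the graph, the number of labels, the feature dimension or the number of classes. The exponent of $\kappa$ has not been optimized.

**(3)** Symmetric normalization requires some dependence on degrees. Take $k=\lambda=1$, two classes, and a star whose center is the only training node and has feature $0$. Give $s$ leaves the feature $1$ and $s$ leaves the feature $-1$. Each edge removal moves the center's representation from $0$ to $\pm1/(2\sqrt s)$, so the single-edge influences have total size of order $\sqrt s$.

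**(4)** Nonlinear layers require some smoothness. On the same star, apply ReLU to the mean-aggregated feature of the center. Each of the $s^2$ pairs of edges leading to leaves of opposite sign has an interaction of size $1/(2s)$. The total $s/2$ is unbounded.

We now turn to nonlinear models. An *analytic mean-aggregation network* computes

$$h_v^0=x_v,\qquad h_v^t=\phi_t\Big(\theta,\ h_v^{t-1},\ \sum_u\mathbf P_F^k(v,u)h_u^{t-1}\Big),\qquad t=1,\dots,L,$$

where $\|x_v\|\le1$ and each $\phi_t$ is real analytic everywhere. The risk is $\mathcal R_F=\frac1N\sum_{v\in V_{\rm train}\setminus F}\ell(h_v^L,y_v)$, with finitely many possible labels and $\ell(\cdot,y)$ real analytic everywhere. The objective $\mathcal L_F$ is defined as before. For $k=1$, this includes mean-aggregation GCNs with tanh, softplus or GELU activations, with or without residual connections.

**Theorem 4.4.** *Consider an analytic mean-aggregation network. The constants below depend on the maps $\phi_1,\dots,\phi_L$ and $\ell$ and on the listed quantities, but not on the graph, the training set or $k$.*

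*(a) Let $\theta(F)$ result from $J$ gradient steps of size $\gamma$ on $\mathcal L_F$, started at a fixed $\theta_0$. There is $C=C(J,\gamma,\lambda,\|\theta_0\|)$ such that, for every $r\ge1$, inequality (1) holds for $\Phi=\theta$, $B=\emptyset$ and all $F$, with total weight at most $(C\Lambda)^r$.*

*(b) Let $\theta_*$ be a stationary point of $\mathcal L_\emptyset$ with Hessian at least $2\mu\mathbf I$, where $\mu>0$. There are $C,\delta>0$ depending on $\mu$ and $\|\theta_*\|$, and scores $a_\omega\ge0$ with $\sum_\omega a_\omega\le C\Lambda$, such that the following holds. For every $F$ with $\sum_{\omega\in F}a_\omega\le1$, the objective $\mathcal L_F$ has a unique local minimizer $\hat\theta(F)$ within distance $\delta$ of $\theta_*$. For every $r\ge1$, inequality (1) holds for $\Phi=\hat\theta$, $B=\emptyset$ and all such $F$, with total weight at most $(C\Lambda)^r$.*

## 5 Applications

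Throughout this section the model is SGC and $C$ is the constant of Theorem 4.1.

### 5.1 Validating Additive Influence Functions

With our normalization of the objective, the estimator of Chen et al. (2022) is

$$\mathcal I(-\omega)=-\big(\nabla^2\mathcal L_\emptyset(\hat\theta(\emptyset))\big)^{-1}\nabla\mathcal L_{\{\omega\}}(\hat\theta(\emptyset)).$$

It requires no retraining. Its error on a group splits into pairwise interactions and second-order errors of the individual estimates.

**Corollary 5.1.** *There are pair weights $w_T\ge0$ of total at most $(C\Lambda)^2$ and scores $a_\omega\ge0$ of total at most $C\Lambda$ such that, for every $F\subseteq\Omega$,*

$$\beta\Big\|\mathcal I^*(-F)-\sum_{\omega\in F}\mathcal I(-\omega)\Big\|\le\sum_{T\subseteq F,\ |T|=2}w_T+\sum_{\omega\in F}a_\omega^2 .$$

### 5.2 Rectification and Attacks

In applications, the removed set is chosen after the scores have been seen. Theorem 4.1 allows this, because its weights do not depend on $F$.

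**Corollary 5.2.** *Let $Y\subseteq\Omega$ be a random pool with $\Pr(T\subseteq Y)\le p^{|T|}$ for all $T$. For $\Phi\in\{\beta\hat\theta,f\}$ and every $r\ge1$,*

$$\mathbb E\max_{F\subseteq Y}\|\mathrm{Err}_r\Phi(F)\|\le(Cp\Lambda)^r .$$

*Among any nonempty family of subsets of $Y$, choose one that minimizes (or maximizes) $\sum_{\omega\in F}\partial_{\{\omega\}}f$. Its retrained validation loss is within $2(Cp\Lambda)^2$ of the minimum (or maximum) over that family, in expectation.*

*Proof.* The maximum error is at most $\sum_{T\subseteq Y}w_T$, whose expectation is at most $p^r(C\Lambda)^r$. Optimizing a uniform approximation loses at most twice its error. ∎

The hypothesis covers a uniform sample of $b$ edges, with $p=b/|E|$. This is the sampling scheme in the group experiment of Chen et al. The expected non-additive part of the effect in that experiment is thus bounded by a term quadratic in $b$.

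### 5.3 Large Groups

The expansion around the original graph need not be accurate when $p\Lambda$ is large. Low-order interactions still describe retraining if their coefficients are refitted.

**Corollary 5.3.** *Let $F$ contain each member of a fixed subset of $\Omega$ independently with probability $p\in(0,1)$. For every $\varepsilon\in(0,1/2)$, there is a predictor $g$ of degree at most*

$$j=\big\lceil(1+4pC\Lambda)\log(1+2\kappa/\varepsilon)\big\rceil$$

*with $\mathbb E(f(F)-g(F))^2\le\varepsilon$. For $p\le1/2$ and fixed $k$ and $\kappa$, a predictor with expected squared error at most $2\varepsilon$ can be fitted from $\mathrm{poly}(1/\varepsilon)\log n$ retrainings on independent copies of $F$.*

The last statement counts retrainings and makes no claim about the time needed for fitting.

## 6 Related Works

**Influence Functions on Graphs.** Chen et al. (2022) adapted influence functions (Koh and Liang, 2017) to SGC and bounded the error for one removed element. Chien et al. (2022) bound the gradient residual of a Newton update for one removal under mean normalization, and they treat several requests by updating after each. Heo et al. (2025) derive edge influences for nonconvex networks and study simultaneous edits experimentally. Gao et al. (2021) prove first-order stability under random link losses at fixed weights, with a constant that grows with the graph. These works do not bound the error of predicting a simultaneous removal from the effects of its small subgroups.

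**Group Influence.** For independent samples, Koh et al. (2019) study additive estimates, and Basu et al. (2020) and Heo et al. (2026) add second-order terms. The closest result at all orders is the higher-order infinitesimal jackknife of Giordano et al. (2019), which assumes an estimating equation that is linear in the data weights. Gunn (2026) predicts deletions under a stability assumption on the learning algorithm. Datamodels (Ilyas et al., 2022) were connected to Fourier analysis by Saunshi et al. (2022). For GNNs with fixed weights and a linear readout, Muschalik et al. (2025) show that Möbius interactions of masked nodes vanish outside receptive fields. Our results bound the size of the interactions and include retraining.

**Proof Techniques.** Expansions in discrete differences were used by Duerinckx and Gloria (2016) for randomly perturbed elliptic equations, where the differences solve equations driven by lower-order fluxes. Bounding the variation of a random walk by its entropy increments is a known idea; see Benjamini et al. (2015). The scale $\sqrt{k\log n}$ also appears in the Varopoulos–Carne bound (Lyons and Peres, 2016) and in the Fourier growth of decision trees (Sherstov et al., 2021). The passage from derivative bounds to low-degree approximation and learning follows Linial et al. (1993) and Tal (2017).

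## 7 Conclusions

We have bounded the interactions of every order among removed edges and nodes in retrained SGC, on arbitrary graphs and for all groups at once. At each fixed order, the dependence on depth and graph size is optimal for large $k\le n$ when nodes may be removed. The same calculus applies to analytic mean-aggregation networks. Two questions remain open here. For edges alone, our upper and lower bounds on the scale differ by a factor of at most $\sqrt{\log n}$. We also prove only that the weights $w_T$ exist, and give no fast algorithm for computing them.

## Appendix A: Proofs

### A.1 Proof of Lemma 3.1

Let $\Xi=\sum_u\Psi_u\Phi_u$. We claim that

$$\begin{aligned}\mathrm{Err}_r\Xi(B;F)={}&\sum_u\Psi_u(B\cup F)\,\mathrm{Err}_r\Phi_u(B;F)\\&+\sum_{S\subseteq F,\ |S|<r}\ \sum_u\mathrm{Err}_{r-|S|}\Psi_u(B\cup S;F\setminus S)\,\partial_S\Phi_u(B).\end{aligned}\tag{3}$$

Subtracting the right side from $\Xi(B\cup F)$ leaves the sum of $\sum_u\partial_{S'}\Psi_u(B\cup S)\,\partial_S\Phi_u(B)$ over disjoint $S,S'\subseteq F$ with $|S|+|S'|<r$. This has the form $\sum_{T\subseteq F,|T|<r}c_T$, with $c_T$ independent of $F$. The right side of (3) vanishes when $|F|<r$, so Möbius inversion gives $c_T=\partial_T\Xi(B)$. This proves (3).

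Apply (1) to each error on the right side of (3). A weight that $\Psi_u$ places on $T'$ at base $B\cup S$ is assigned to the $r$-set $S\cup T'$. Hence

$$W_r^B(\Xi)\le m_0W_r^B(\Phi)+\sum_{|S|<r}\sum_u\|\partial_S\Phi_u(B)\|\,W_{r-|S|}^{B\cup S}(\Psi_u).$$

Multiply by $\rho^r$, sum over $r\ge1$, and use (2):

$$[\Xi]_B\le m_0[\Phi]_B+m_1\sum_S\rho^{|S|}\|\partial_S\Phi(B)\|\le m_0[\Phi]_B+m_1\big(\|\Phi(B)\|+[\Phi]_B\big).\qquad∎$$

### A.2 Proof of Lemma 3.2

Put $M_m=Mb^mm!$. For $m\ge0$, let $g_m(a)$ be the supremum of $[D^m\psi\circ\Theta]$ over $K$-valued $\Theta$ with $[\Theta]\le a$. This is nondecreasing in $a$. Since $\Omega$ is finite, constant weights in (1) show that $[\cdot]\le c\|\cdot\|_\infty$ for some $c=c(\Omega,\rho)$. Thus $g_m\le cM_m$ for $m\ge1$.

Fix such a $\Theta$ and a base $B$. The function $\Theta_t=(1-t)\Theta(B)+t\Theta$ is $K$-valued and satisfies $[\Theta_t]\le ta$. Moreover,

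$$D^m\psi(\Theta)-D^m\psi(\Theta(B))=\int_0^1D^{m+1}\psi(\Theta_t)\,(\Theta-\Theta(B))\,dt .$$

The last factor vanishes at $B$. Lemma 3.1 and the triangle inequality for integrals therefore give

$$g_m(a)\le\int_0^a\big(M_{m+1}+g_{m+1}(s)\big)\,ds .$$

Iterating $j$ times yields

$$g_0(a)\le\sum_{m=1}^jM(ba)^m+cM(ba)^j .$$

Take $a=[\Phi]$ and let $j\to\infty$. Since $ba\le1/2$, the limit is at most $2Mba$. ∎

### A.3 Proof of Proposition 3.3

For an edge $e=\{i,j\}$, let $\chi_e=1-(1-\iota_e)(1-\iota_i)(1-\iota_j)$ indicate that $e$ is absent. We have $[\iota_\omega]\le\rho$. For scalar functions bounded by $1$, Lemma 3.1 gives $1+[\Phi\Psi]\le(1+[\Phi])(1+[\Psi])$. As $\rho\le1/32$,

$$[\chi_e]\le(1+\rho)^3-1\le4\rho. \tag{4}$$

*Step I: Removals act as sources.* Let $\sigma=(\sigma_0,\dots,\sigma_k)$ with $\sigma_t\in\mathbb R^V$, and put $\|\sigma\|_1=\sum_t\|\sigma_t\|_1$. With $q_{-1}=0$, consider the system

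$$\tilde{\mathbf D}_Fq_t-\tilde{\mathbf A}_Fq_{t-1}=\sigma_t\quad(0\le t<k),\qquad \nu-\tilde{\mathbf A}_Fq_{k-1}=\sigma_k. \tag{5}$$

It has a unique solution, with output $\nu_\sigma(F)=\sum_t(\mathbf P_F^\top)^{k-t}\sigma_t$. In particular $\|\nu_\sigma(F)\|_1\le\|\sigma\|_1$. A unit source at node $v$ and time $0$ produces the row $\mathbf P_F^k(v,\cdot)$.

Fix $B$, let $(q,\nu)$ solve (5) on $G_B$, and put $q_k=0$. For each edge $e=\{i,j\}$ of $G_B$, define a source $\sigma^e$ supported on $\{i,j\}$ by

$$\sigma^e_t(i)=q_t(i)-q_{t-1}(j),\qquad \sigma^e_t(j)=q_t(j)-q_{t-1}(i)\qquad(0\le t\le k).$$

For $F\supseteq B$, the same pair $(q,\nu)$ solves (5) on $G_F$ with source $\sigma-\sum_e\chi_e(F)\sigma^e$. By linearity,

$$\nu_\sigma(F)=\nu_\sigma(B)+\sum_{e\in E(G_B)}\chi_e(F)\,\nu_{\sigma^e}(F). \tag{6}$$

*Step II: Bound on the total flux.* We show that

$$\sum_{e\in E(G_B)}\|\sigma^e\|_1\le4\Lambda\|\sigma\|_1. \tag{7}$$

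Each $\sigma^e$ is linear in $\sigma$, so it suffices to treat a unit source at one node and one time $t_0$. If $t_0=k$, all $\sigma^e$ vanish. Otherwise $q_t=0$ for $t<t_0$, and $\tilde{\mathbf D}_Bq_t$ is a probability vector for $t_0\le t<k$.

Consider the ordered pairs $(i,j)$ with $\tilde{\mathbf A}_B(i,j)=1$, of which there are at most $n^2$. For $t_0\le t<k$, both $(i,j)\mapsto q_t(i)$ and $(i,j)\mapsto q_t(j)$ are probability distributions on these pairs. They have the same entropy $\mathrm{Ent}_t\in[0,2\log n]$. In particular, the times $t_0$ and $k$ each contribute at most $1$ to (7).

For $t_0<t<k$, the relation $\tilde{\mathbf A}_Bq_{t-1}=\tilde{\mathbf D}_Bq_t$ gives

$$\sum_{(i,j)}q_{t-1}(j)\log\frac{q_{t-1}(j)}{q_t(i)}=\mathrm{Ent}_t-\mathrm{Ent}_{t-1}.$$

The left side is a relative entropy. By Pinsker's inequality,

$$\sum_e\|\sigma^e_t\|_1\le\sum_{(i,j)}|q_t(i)-q_{t-1}(j)|\le\min\Big\{2,\sqrt{2(\mathrm{Ent}_t-\mathrm{Ent}_{t-1})}\Big\}.$$

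By Cauchy–Schwarz and telescoping, these terms sum to at most $\min\{2k,2\sqrt{k\log n}\}=2\Lambda$. The total is at most $2+2\Lambda\le4\Lambda$, which proves (7).

*Step III: All orders at once.* Let $Q=\max_{\|\sigma\|_1\le1}[\nu_\sigma]$, which is finite. Every $\chi_e$ in (6) vanishes at $B$. For $\|\sigma\|_1\le1$, Lemma 3.1 together with (4) and (7) gives

$$[\nu_\sigma]_B\le\sum_e4\rho(1+Q)\|\sigma^e\|_1\le16\rho\Lambda(1+Q).$$

Maximize over $\sigma$ and $B$. Since $16\rho\Lambda\le1/2$, we obtain $Q\le32\rho\Lambda$. This proves the first claim. The claim for mean normalization follows from Lemma 3.1 with $\Psi_u=x_u$.

*Step IV: Symmetric normalization.* Fix a node $u$. For $t\ge0$, put $a_t(F)=1/(d_u(F)+t^2)$ and $\gamma_t=d_u/(d_u+t^2)$. For $F\supseteq B$,

$$a_t(F)=a_t(B)+a_t(B)\sum_{e\in E(G_B),\ e\ni u}\chi_e(F)\,a_t(F).$$

The sum has fewer than $d_u(B)$ terms, and $d_u(B)a_t(B)\le\gamma_t\le1$. As in Step III, $[a_t]\le4\rho\gamma_t\big((1+t^2)^{-1}+[a_t]\big)$. Hence $[a_t]\le8\rho\gamma_t/(1+t^2)$. The formulas

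$$d_u(F)^{-1/2}=\frac2\pi\int_0^\infty a_t(F)\,dt,\qquad d_u(F)^{1/2}=\frac2\pi\int_0^\infty\big(1-t^2a_t(F)\big)\,dt$$

now give $[d_u(\cdot)^{-1/2}]\le8\rho$ and $[d_u(\cdot)^{1/2}]\le8\rho\sqrt{d_u}$.

Let $\bar x=\max_u\|x_u\|$ and write

$$z_v(F)=d_v(F)^{1/2}\sum_u\mathbf P_F^k(v,u)\,d_u(F)^{-1/2}x_u .$$

The sum has norm at most $\bar x$. By Lemma 3.1, its seminorm is at most $\big(32\rho\Lambda(1+8\rho)+8\rho\big)\bar x\le48\rho\Lambda\bar x$. A second application gives

$$[z_v]\le\big(48\rho\Lambda(1+8\rho)+8\rho\big)\bar x\sqrt{d_v}\le68\rho\Lambda\beta.\qquad∎$$

### A.4 Proof of Proposition 3.4

Put $\bar\kappa=1+1/\mu$, $\eta=1/(2\Gamma\bar\kappa)$ and $\tau(\rho)=[\hat\theta]+\rho\Lambda$. Suppose that $\rho\le1/(C\Lambda)$ and $\tau(\rho)\le\eta$. We show that then $\tau(\rho)\le\eta/2$.

For a base $B$, define

$$g_B(F)=\nabla\mathcal L_F(\hat\theta(B)),\qquad \mathbf H_B(F)=\int_0^1\nabla^2\mathcal L_F\big((1-t)\hat\theta(B)+t\hat\theta(F)\big)\,dt .$$

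Then $g_B(B)=0$ and $\mathbf H_B\succeq\mu\mathbf I$. Stationarity of $\hat\theta(F)$ gives

$$\hat\theta(F)-\hat\theta(B)=-\mathbf H_B(F)^{-1}g_B(F). \tag{8}$$

The regularizer contributes only constants to $g_B$ and $\mathbf H_B$. Regularity therefore yields

$$[g_B]\le\Gamma\rho\Lambda,\qquad[\mathbf H_B]\le\Gamma\eta\le\mu/2 .$$

On the convex set of symmetric matrices $\mathbf H\succeq\mu\mathbf I$, the $m$-th derivative of inversion has norm at most $m!\,\mu^{-m-1}$. Lemma 3.2 with $M=b=1/\mu$ gives $[\mathbf H_B^{-1}]\le1/\mu$. Applying Lemma 3.1 to (8), we get $[\hat\theta]_B\le2\Gamma\rho\Lambda/\mu$ for every $B$. Hence

$$\tau(\rho)\le2\Gamma\bar\kappa\rho\Lambda\le\frac1{4\Gamma\bar\kappa}=\frac\eta2 .$$

The function $\tau$ is a maximum of finitely many polynomials that vanish at $0$, so it is continuous. On $[0,1/(C\Lambda)]$ it takes no value in $(\eta/2,\eta]$. It therefore stays at most $\eta/2\le1/\Gamma$ on that interval. ∎

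### A.5 Proof of Theorem 4.1

Replace $z$ by $z/\beta$, $\theta$ by $\beta\theta$ and $\lambda$ by $\lambda/\beta^2$. We may then assume $\beta=1$ and $\kappa=1+1/\lambda$. Since $\|\nabla_\theta\ell\|\le\sqrt2$, every $\hat\theta(F)$ lies in the ball $K$ of radius $\sqrt2/\lambda$ about the origin.

Norm the pairs $(\theta,z)$ by $\|\theta\|+\|z\|$, and fix a pair with $\theta\in K$ and $\|z\|\le1$. A complex perturbation of norm at most $\delta=1/(4\kappa)$ changes each logit by some $\zeta_c$ with $|\zeta_c|\le\delta(2+\sqrt2/\lambda)\le1/2$. If $s_c$ are the softmax probabilities at the fixed pair, the loss changes by

$$\log\sum_cs_ce^{\zeta_c}-\zeta_y .$$

Since $|\sum_cs_ce^{\zeta_c}-1|\le e^{1/2}-1<0.65$, this change is holomorphic in the perturbation and has modulus less than $2$. For $m$ unit directions, Cauchy's estimate on the polydisc of radius $\delta/m$ gives

$$\|D^m\ell\|\le2(m/\delta)^m\le2b^mm!\qquad(m\ge1),\qquad\text{where } b=4e\kappa .$$

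Consequently each $\psi\in\{\ell,\nabla_\theta\ell,\nabla_\theta^2\ell\}$ satisfies $\|D^m\psi\|\le4b^2(3b)^mm!$ for $m\ge1$. The gradient and Hessian themselves are bounded by $4b^2$.

Let $\Theta$ be $K$-valued with $\tau=[\Theta]+\rho\Lambda\le1/(408b)$. Proposition 3.3 gives $[(\Theta,z_v)]\le68\tau$ for every labeled $v$. By Lemma 3.2,

$$[\psi(\Theta,z_v)]\le1632\,b^3\tau. \tag{9}$$

In $\mathcal R_F$, the term of node $v$ is multiplied by $1-\iota_v$. By Lemma 3.1, for the gradient and Hessian this at most doubles the bound (9) and adds $4b^2\rho$. Averaging over $v$ shows that the risks are $\Gamma$-regular on $K$ with $\Gamma=4000\,b^3$.

Apply Proposition 3.4 with $\mu=\lambda$, so that $C=8\Gamma^2\kappa^2=C_0\kappa^8$. At $\rho=1/(C\Lambda)$, it gives $[\hat\theta]+\rho\Lambda\le1/\Gamma$. Then (9) with $\psi=\ell$ and $\Theta=\hat\theta$ gives $[f]\le1$. Both seminorms are at most $1$, so $W_r^B(\Phi)\le\rho^{-r}=(C\Lambda)^r$. ∎

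### A.6 Proof of Theorem 4.2

*Step I: Construction.* For an integer $s\ge1$, put

$$J=\Big\lfloor\frac{k-1}{56s}\Big\rfloor,\qquad c_j=2^{\lfloor(j-1)/s\rfloor}.$$

Take nodes $u_0,\dots,u_J$, and join $u_{j-1}$ to $u_j$ by $c_j$ internally disjoint paths of length two. Let $\mathrm{vol}_j$ be the sum of the degrees, including self-loops, in the subgraph ending at $u_j$. Then

$$\mathrm{vol}_j=j+1+5\sum_{i\le j}c_i\le7\sum_{i\le j}c_i\le14sc_j .$$

Attach $2\,\mathrm{vol}_J$ new leaves to $u_J$. Give these leaves the scalar feature $1$ and all other nodes the feature $0$. There are two classes, and $u_0$ is the only labeled node.

*Step II: The walk reaches the leaves.* We use the commute-time identity: the expected round-trip time between two nodes equals the volume times their effective resistance (Lyons and Peres, 2016, Chapter 2). Apply it in the subgraph ending at $u_j$. The expected time to go from $u_{j-1}$ to $u_j$ is at most $\mathrm{vol}_j\cdot2/c_j\le28s$. By Markov's inequality, the walk from $u_0$ hits $u_J$ by time $k-1$ with probability at least $1/2$.

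Reversibility gives $\mathbf P_\emptyset^t(u_J,u)\le d_u/d_{u_J}$ for all $t$ and $u$. A walk started at $u_J$ is therefore, at any fixed time, at $u_J$ or at an attached leaf with probability at least $1/2$. From any such position, the next step ends at an attached leaf with probability at least $1/2$. By the strong Markov property, the walk from $u_0$ is at an attached leaf at time $k$ with probability at least $1/8$.

The node $u_0$ and the attached leaves all have $d=2$. Both normalizations thus give the same value $z=z_{u_0}(\emptyset)\in[1/8,1]$. The gradient of $\mathcal L_\emptyset$ has norm $z/\sqrt2$ at the origin and is $3/2$-Lipschitz. Hence $\|\hat\theta(\emptyset)\|\ge1/17$. Removing any nonempty subset of $\{u_1,\dots,u_J\}$ makes $z_{u_0}=0$, and so $\hat\theta=0$.

*Step III: Choice of parameters.* For nodes, take $s=\lceil\sqrt{k/\log n}\rceil\le2k/\Lambda$. Since $\Lambda\ge\sqrt k$, we have $J\ge\Lambda/200$ for large $k$. Let $U$ consist of $\lceil\Lambda/200\rceil$ of the nodes $u_1,\dots,u_J$.

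For edges, take $s=\lceil\sqrt k\rceil$. Then every $c_j$ equals $1$, and $J\ge\sqrt k/200$ for large $k$. Let $U$ consist of $\lceil\sqrt k/200\rceil$ edges of the resulting path. Removing any nonempty subset of them also gives $\hat\theta=0$.

In both cases $J/s\le(\log n)/56$. The number of nodes is at most $3\,\mathrm{vol}_J\le42(\sqrt k+1)n^{1/56}$, which is at most $n$ when $k_0$ is large. Add isolated nodes to reach exactly $n$. In both cases we also have $p|U|\le1/2$.

*Step IV: The lower bound.* For every $r$-set $T\subseteq U$, we have $\partial_T\hat\theta=(-1)^r\hat\theta(\emptyset)$ and $\partial_Tg=0$. Hence

$$\frac1{17}\le\sum_{S\subseteq T}\|\hat\theta(S)-g(S)\|.$$

Multiply by $p^r$ and sum over $T$. A set $S$ lies in at most $|U|^{r-|S|}$ such sets $T$. Since $(1-p)^{|U|}\ge1/2$,

$$p^r|U|^{r-|S|}\le p^{|S|}\le2\Pr(F=S).$$

It follows that

$$\mathbb E\|\hat\theta(F)-g(F)\|\ge\frac{p^r}{34}\binom{|U|}{r}\ge\frac1{34}\Big(\frac{p|U|}r\Big)^r.\qquad∎$$

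### A.7 Proof of Theorem 4.4

*Regularity.* Fix a closed ball $K$ of parameters and a $K$-valued $\Theta$, and put $\tau=[\Theta]+\rho\Lambda$. Let $\xi_v^t(F)$ collect $h_v^t$ and its first two derivatives in $\theta$, evaluated at $\Theta(F)$. The matrix $\mathbf P_F$ does not depend on $\theta$, so the chain rule gives

$$\xi_v^t=\tilde\phi_t\Big(\Theta,\ \xi_v^{t-1},\ \sum_u\mathbf P^k(v,u)\,\xi_u^{t-1}\Big)$$

for a real analytic map $\tilde\phi_t$ determined by $\phi_t$.

We show by induction that there are constants $R_t$ and $\Gamma_t\ge32$, independent of the graph and of $k$, such that $\|\xi_v^t\|_\infty\le R_t$, and $[\xi_v^t]\le\Gamma_t\tau$ whenever $\tau\le1/\Gamma_t$. For $t=0$, the function $\xi_v^0$ is constant and bounded. In the inductive step, the aggregated argument has norm at most $R_{t-1}$. By Proposition 3.3 and Lemma 3.1, its seminorm is at most $\big(32(R_{t-1}+1)+\Gamma_{t-1}\big)\tau$. All arguments of $\tilde\phi_t$ therefore lie in a fixed compact convex set. On such a set, a real analytic map is bounded and satisfies the derivative bounds of Lemma 3.2. That lemma completes the induction.

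The gradient and Hessian of the loss at $v$ are analytic functions of $\xi_v^L$. Apply Lemma 3.2 once more, multiply by $1-\iota_v$, and average over $v$. This gives $\Gamma$-regularity on $K$, with $\Gamma$ independent of the graph, $k$ and $\mathcal F$. The boundedness part of the induction, applied to three derivatives, also bounds the first three derivatives of $\mathcal R_F$ uniformly on $K$.

*Part (a).* The uniform gradient bounds keep all $J$ iterates in a fixed ball $K$. Let $\tau_j=[\theta_j]+\rho\Lambda$ for the $j$-th iterate, so that $\tau_0=\rho\Lambda$. As long as $\tau_j\le1/\Gamma$, regularity gives

$$\tau_{j+1}\le(1+\gamma\lambda+\gamma\Gamma)\,\tau_j .$$

Take $C=\Gamma(1+\gamma\lambda+\gamma\Gamma)^J$ and $\rho=1/(C\Lambda)$. Then $[\theta_J]\le1$, as required.

*Part (b).* Apply regularity on the ball of radius $\|\theta_*\|+1$ about the origin, with $\Theta\equiv\theta_*$ and $\rho=1/(\Gamma\Lambda)$. The terms with $r=1$ give scores $a'_\omega\ge0$ of total at most $2\Gamma\Lambda$ such that, for every $F$,

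$$\|\nabla\mathcal L_F(\theta_*)\|+\|\nabla^2\mathcal L_F(\theta_*)-\nabla^2\mathcal L_\emptyset(\theta_*)\|\le\sum_{\omega\in F}a'_\omega .$$

Let $M_3\ge1$ bound the third derivatives on this ball. Put $\delta=\min\{1,\mu/(2M_3)\}$ and $a_\omega=2a'_\omega/(\mu\delta)$. Let $\mathcal F$ consist of the sets with $\sum_{\omega\in F}a_\omega\le1$, and let $K$ be the closed ball of radius $\delta$ about $\theta_*$.

For $F\in\mathcal F$, we have $\nabla^2\mathcal L_F\succeq\mu\mathbf I$ on $K$. On the boundary of $K$,

$$\langle\nabla\mathcal L_F(\theta),\theta-\theta_*\rangle\ge\mu\delta^2/2>0 .$$

The minimizer over $K$ is therefore interior, and it is the only stationary point in $K$. The family $\mathcal F$ is closed under taking subsets, so Proposition 3.4 applies. Enlarging $C$ to at least $4\Gamma/(\mu\delta)$ also bounds the total of the scores. ∎

### A.8 Proof of Corollary 5.1

Rescale to $\beta=1$ and take $\rho=1/(C\Lambda)$. In the notation of Section A.4, equation (8) gives

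$$\mathcal I^*(-\omega)-\mathcal I(-\omega)=-\big(\partial_{\{\omega\}}\mathbf H_\emptyset^{-1}\big)\big(\partial_{\{\omega\}}g_\emptyset\big).$$

Let $a_\omega$ be the geometric mean of the norms of the two factors. Section A.4 showed that $[\mathbf H_\emptyset^{-1}]\le1/\lambda\le\kappa$ and $[g_\emptyset]\le\Gamma\rho\Lambda$. By (2), the two families of norms have sums at most $\kappa C\Lambda$ and $\Gamma\Lambda$. Cauchy–Schwarz gives

$$\sum_\omega a_\omega\le\sqrt{\kappa\Gamma C}\,\Lambda\le C\Lambda .$$

Combine this with Theorem 4.1 for $r=2$. ∎

### A.9 Proof of Corollary 5.3

Rescale to $\beta=1$, and subtract from $f$ the logarithm of the number of classes. Then $|f|\le\sqrt2\,\|\hat\theta\|_\infty\le2\kappa$, and so $|\partial_Sf|\le2^{|S|}\cdot2\kappa$ at every base.

Let $\hat f(T)$ be the coefficients of $f$ in the orthonormal basis $\prod_{\omega\in T}\big((\iota_\omega-p)/\sqrt{p(1-p)}\big)$. Parseval's identity for $\partial_Sf(F\setminus S)$ gives

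$$\sum_{T\supseteq S}\hat f(T)^2=p^{|S|}\,\mathbb E\big[\mathbf 1_{S\cap F=\emptyset}\,(\partial_Sf(F))^2\big].$$

Sum over $|S|=r\ge1$, and apply (2) and Theorem 4.1 at the base $F$:

$$\sum_T\binom{|T|}r\hat f(T)^2\le2\kappa(2pC\Lambda)^r .$$

Put $t=1/(4pC\Lambda)$, multiply by $t^r$, and sum over $r\ge1$. We obtain

$$\sum_T\big((1+t)^{|T|}-1\big)\hat f(T)^2\le2\kappa .$$

Since $\log(1+t)\ge1/(1+4pC\Lambda)$, the coefficients with $|T|>j$ have squared sum at most $\varepsilon$. The truncation of $f$ at degree $j$ is the required predictor $g$.

For the last claim, write $g$ in the monomials $\prod_{\omega\in S}(\iota_\omega-p)$ with $|S|\le j$. These are bounded by $1$, and there are at most $n^{2j}$ of them. The coefficient of the monomial indexed by $S$ is

$$(1-p)^{-|S|}\,\mathbb E\big[\mathbf 1_{S\cap F=\emptyset}\,\partial_Sf(F)\big].$$

For $p\le1/2$, the coefficients of degree $r\ge1$ therefore have absolute sum at most $(2C\Lambda)^r$. Their total $\ell_1$ norm is at most $R=(2C\Lambda)^{j+1}$.

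Fit least squares over this $\ell_1$ ball using $m$ independent retrainings. The class has Rademacher complexity at most $R\sqrt{2\log(2n^{2j})/m}$, and the squared loss is $4R$-Lipschitz on its range. The expected excess risk is at most twice the product of these two quantities (Shalev-Shwartz and Ben-David, 2014, Chapter 26). Hence $m=O(R^4j\,\varepsilon^{-2}\log n)$ suffices. For fixed $k$ and $\kappa$, the bound $\Lambda\le k$ gives $j=O(\log(1/\varepsilon))$ and $R=\mathrm{poly}(1/\varepsilon)$. ∎
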